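\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\pair}{\mathcal{P}}
\newcommand{\bx}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\title{\bfseries On the Endpoint-Ratio Threshold for Robust\\ Strictly Positive Real Synthesis of Interval Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound from both sides the amount of coefficient variation that guarantees, in every order, a common strictly positive real (SPR) numerator of equal degree for a Hurwitz-stable interval polynomial family. Xu et al.\ proved that it suffices for each interior interval to have a lower-to-upper endpoint ratio of at most $10^{-5}$, and asked for the sharp constant. We show that this constant lies between $(\sqrt5-1)/2=0.618\ldots$ and $2\cos(\pi/7)-1=0.801\ldots$. First, for every $\rho$ above the second number and every order $n\ge9$, we construct a stable family with interior ratios at most $\rho$ and no common numerator. Second, we prove that a common numerator exists in every order if the interior ratios are at most $(\sqrt5-1)/2$, or if any two adjacent interior ratios have product at most $1/4$. Any bound $\rho<2\cos(\pi/7)-1$ is also sufficient, provided that no three consecutive interior ratios exceed a small constant depending only on $\rho$. The upper value is therefore sharp under this restriction. The unrestricted constant is not determined.
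\end{abstract}

\section{Introduction}\label{sec:intro}

Convergence proofs in adaptive control and output-error identification often require a transfer function $b/a$ to be strictly positive real (SPR), where the denominator $a$ is only partly known~\cite{DB87,And90}. Robust SPR synthesis asks for one numerator $b$, of the same degree as $a$, such that $\Ree[b(\ii\omega)/a(\ii\omega)]>0$ for all frequencies and all possible denominators. Hurwitz stability of every denominator is necessary, and for interval families it is decided by Kharitonov's four polynomials~\cite{Kh78}.

Stability is also sufficient for polynomial segments of any order~\cite{YWA04} and for interval families of order at most four~\cite{And90,BZ93,YW01}. The monic cases of orders six and seven were settled in~\cite{Six,Seven}. Xu, Dou, Ji, Xiong, Wang and Yu~\cite{High} found interval counterexamples in all orders $n\ge10$. They then showed that stability suffices exactly for $n\le8$, or for $n\le9$ when the leading coefficient is fixed~\cite{Sharp}. Xin and Pan~\cite{XP} independently gave a counterexample of order nine.

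In higher orders an extra hypothesis is therefore needed. Let $\xi_j=l_j/u_j$ be the endpoint ratio of the $j$th coefficient interval. By~\cite[Theorem~2.3]{High}, a stable family of any order has a common SPR numerator if $\xi_j\le10^{-5}$ for $1\le j<n$. The explicit counterexample in the same paper has four ratios equal to $1-10^{-300}$, and the sharp threshold is posed there as an open problem. To our knowledge the constant $10^{-5}$ has not been improved.

We locate the threshold between
\[
 \ph\coloneqq\frac{\sqrt5-1}{2}=0.6180\ldots\qquad\text{and}\qquad \rho_1\coloneqq2\cos\frac\pi7-1=0.8019\ldots.
\]
\begin{enumerate}[label=(\arabic*),leftmargin=2.2em,itemsep=2pt]
\item \emph{Counterexamples with wide intervals (Theorem~\ref{thm:negative}).} For every $\rho>\rho_1$ and $n\ge9$, synthesis fails for a stable family in which four interior ratios are at most $\rho$ and the others are arbitrarily small. The construction joins two copies of a fifth-order family and needs no machine computation.
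\item \emph{All-order synthesis under moderate variation (Theorem~\ref{thm:positive}).} For a stable family it suffices that all interior ratios be at most $\ph$. Thus each interior coefficient needs to vary by a factor of $1.62$ rather than $10^5$. It also suffices that $\xi_j\xi_{j+1}\le1/4$ for adjacent interior indices, which allows arbitrarily narrow intervals. Finally, any bound $\rho<\rho_1$ suffices if no three consecutive interior ratios exceed a constant $\delta(\rho)>0$. This matches~(1).
\end{enumerate}

From~\cite{High} we take the division of the frequency axis into bands, each governed by one vertex. The coefficient estimates of that paper require widely separated scales. We replace them by exact product formulas in the zeros of the even and odd parts, and we determine the numerator by one interpolation condition in each band. Interpolation was used for the same problem at order six in~\cite{Six,XP}.

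Section~\ref{sec:problem} fixes notation and states the results. Section~\ref{sec:negative} constructs the counterexamples, Section~\ref{sec:positive} proves the synthesis theorem, and Section~\ref{sec:conclusion} describes what remains open.

\section{Problem Formulation and Main Results}\label{sec:problem}

A \emph{box} of order $n$ is a family
\begin{equation}\label{eq:box}
 \bx=\Bigl\{a(s)=\sum_{j=0}^n a_js^j: l_j\le a_j\le u_j\Bigr\},\qquad 0<l_j\le u_j<\infty .
\end{equation}
It is \emph{Hurwitz} if all roots of all its members have negative real part. We put $\xi_j=l_j/u_j$ and call the indices $1\le j<n$ \emph{interior}. A \emph{common SPR numerator} is a real polynomial $b$ of exact degree $n$ with
\begin{equation}\label{eq:target}
 \Ree\frac{b(\ii\omega)}{a(\ii\omega)}>0\qquad(a\in\bx,\ \omega\in\R).
\end{equation}
For a real polynomial or Laurent polynomial $a$, and $t=\omega^2$, write $a(\ii\omega)=E_a(t)+\ii\omega O_a(t)$, where $E_a(t)=\sum_ka_{2k}(-t)^k$ and $O_a(t)=\sum_ka_{2k+1}(-t)^k$. The left side of~\eqref{eq:target} has the sign of the \emph{pairing}
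\begin{equation}\label{eq:pair}
 \pair_{a,b}(t)\coloneqq E_a(t)E_b(t)+t\,O_a(t)O_b(t).
\end{equation}

\begin{lemma}[Hermite--Biehler; see~\cite{Ho03}]\label{lem:HB}
A polynomial $a$ of degree $n$ with positive coefficients is Hurwitz stable if and only if there are numbers $0<z_1<\dots<z_{n-1}$ such that $z_1,z_3,\ldots$ are the zeros of $E_a$ and $z_2,z_4,\ldots$ are the zeros of $O_a$.
\end{lemma}

Our two main results are the following.

\begin{theorem}[Counterexamples with wide intervals]\label{thm:negative}
Let $\mu,\nu,\delta\in(0,1)$ and suppose that
\begin{equation}\label{eq:munu}
 \mu\nu(2+\mu)>1+\mu .
\end{equation}
For every $n\ge9$ there is a Hurwitz box $\bx$ of order $n$ with rational endpoints and
\[
 \xi_2,\xi_7\le\mu,\qquad \xi_3,\xi_6\le\nu,\qquad \xi_j\le\delta\ \text{ for all other } j<n,
\]
such that every nonzero real polynomial $b$ of degree at most $n$ satisfies $\Ree[b(\ii\omega)/a(\ii\omega)]<0$ for some $a\in\bx$ and $\omega>0$. For $n\ge10$ the box can be taken monic.
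\end{theorem}

The number $\rho_1$ is the positive root of $\rho^2(2+\rho)=1+\rho$, so~\eqref{eq:munu} holds when $\mu=\nu>\rho_1$.

\begin{theorem}[All-order synthesis]\label{thm:positive}
There is a function $\delta:(0,\rho_1)\to(0,1)$ with the following property. A Hurwitz box of any order $n\ge1$ has a common SPR numerator if it satisfies one of these conditions:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em,itemsep=2pt]
\item $\xi_j\le\ph$ for $1\le j<n$;
\item $\xi_j\xi_{j+1}\le1/4$ for $1\le j\le n-2$;
\item for some $\rho<\rho_1$, all interior ratios are at most $\rho$, and among any three consecutive interior ratios at least one is at most $\delta(\rho)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Location of the threshold]\label{cor:threshold}
Let $\rho_*$ be the supremum of those $\rho$ for which every Hurwitz box, of any order, with interior ratios at most $\rho$ has a common SPR numerator. Then $\ph\le\rho_*\le\rho_1$.
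\end{corollary}

\begin{remark}[Sharpness]\label{rem:sharp}
Theorem~\ref{thm:positive} places no restriction on $\xi_0$, $\xi_n$ or the stability margin. The boxes of Theorem~\ref{thm:negative} have no three consecutive interior ratios above $\delta$. Hence~(c) becomes false for every $\rho>\rho_1$, however small $\delta(\rho)$ is chosen. Taking $\mu$ slightly above $\ph$ and $\nu$ near $1$ shows that the constant $1/4$ in~(b) cannot be raised above $\ph$.
\end{remark}

\section{Counterexamples with Wide Intervals}\label{sec:negative}

We first find a fifth-order box all of whose numerators have $b_5>0$ (Proposition~\ref{prop:seed}). Joining this box to its reversal gives order nine (Proposition~\ref{prop:nine}), and adding leading terms gives all higher orders (Lemma~\ref{lem:lift}). The special role of the indices $0,1,4,5,8,9$ is already visible in the examples of~\cite{High,Sharp}.

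\subsection{Admissible Numerators and a Fifth-Order Box}

Call a nonzero real Laurent polynomial $b$ \emph{admissible} for a Hurwitz box $\bx$ if $\Ree[b(s)/a(s)]\ge0$ whenever $a\in\bx$ and $\Ree s>0$. This property passes to nonzero limits, even when the order of the box drops in the limit. Terms $s^{-1}$ and $s^{n+1}$ are also allowed in~\cite[Theorem~2.4]{Sharp}, and part~(ii) below adapts~\cite[Lemma~2.5]{Sharp}.

\begin{lemma}[Admissible numerators]\label{lem:adm}
Let $\bx$ be a Hurwitz box of order $n\ge2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item A nonzero $b$ is admissible if and only if $b=\sum_{j=-1}^{n+1}b_js^j$ with $b_{-1},b_{n+1}\ge0$, and $\pair_{a,b}(t)\ge0$ for all $a\in\bx$ and $t>0$.
\item If $\xi_0,\xi_1<1$, the coefficients of an admissible $b$ are nonnegative. The indices of the positive ones are consecutive and include $1,\dots,n-1$.
\end{enumerate}
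\end{lemma}

\begin{proof}
Let $b$ be admissible. At a point of the imaginary axis, or at infinity, the leading term in the expansion of $b/a$ must have nonnegative real part on a half-plane. So a zero or pole there is simple and has a positive leading coefficient. This gives necessity in~(i). Conversely, the function $b/a-b_{-1}/(a_0s)-b_{n+1}s/a_n$ is bounded and analytic on the closed right half-plane, and it has the same real part as $b/a$ on the axis. The minimum principle gives sufficiency.

In~(ii), $b$ has no zero with $\Ree s>0$ by the open mapping theorem, so it is positive on $(0,\infty)$. A zero $\ii\omega\ne0$ would give $b'(\ii\omega)/a(\ii\omega)>0$ for all $a\in\bx$. This is impossible because the values $a(\ii\omega)$ fill a rectangle with interior. Hence $b$ is a power of $s$ times a Hurwitz polynomial with positive coefficients. The last assertion holds because $b/a$ vanishes at most simply at $0$ and at $\infty$.
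\end{proof}

\begin{proposition}[Fifth-order box]\label{prop:seed}
Under~\eqref{eq:munu} there is a Hurwitz box $\mathcal J$ of order five, with $\xi_2<\mu$, $\xi_3<\nu$, $\xi_0,\xi_1,\xi_4,\xi_5<\delta$ and $[l_4,u_4]=[l_5,u_5]$, for which every admissible $b$ has $b_5>0$.
\end{proposition}

\begin{proof}
Since~\eqref{eq:munu} survives a small decrease of $\mu$ and $\nu$, it is enough to make $\xi_2,\xi_3$ arbitrarily close to $\mu,\nu$.

\emph{Step 1: A marginally stable family.}
For small $\eps>0$ put $\kappa=\nu\eps^2/\mu$, and let $\mathcal Q_\eps$ be the interval family with endpoints
\[
 l=\bigl(0,\ \eps/\nu,\ \mu(1+\eps),\ 1+\eps,\ \eps,\ \eps^2/\mu\bigr),\qquad
 u=\bigl(\mu\eps,\ 1,\ 1,\ (1+\eps\kappa)/\nu,\ \mu,\ \eps\bigr).
\]
Its ratios tend to $(0,0,\mu,\nu,0,0)$ as $\eps\to0$, and $\xi_4=\xi_5$. Its extreme even and odd parts are
\[
 \begin{aligned}
 E_-&=-t(1-\eps t), & E_+&=\mu(\eps-t)(1-t),\\
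 O_-&=\nu^{-1}(\eps-t)(1-\kappa t),\qquad & O_+&=(1-t)(1-\eps t).
 \end{aligned}
\]
An interior point $a$ of $\mathcal Q_\eps$ satisfies $E_-<E_a<E_+$ and $O_-<O_a<O_+$ on $[0,\infty)$. Thus $E_a$ has zeros in $(0,\eps)$ and $(1,1/\eps)$, and $O_a$ has zeros in $(\eps,1)$ and $(1/\eps,\infty)$. By Lemma~\ref{lem:HB}, $a$ is Hurwitz stable.

\emph{Step 2: Exclusion of low degree.}
We claim that, for small $\eps$, no $b=\sum_{j=-1}^4b_js^j$ with $b_j\ge0$ and $\sum b_j=1$ has nonnegative pairing with all of $\mathcal Q_\eps$. Suppose that such a $b$ exists for a sequence $\eps\to0$.

The pairing with $(E_-,O_-)$ tends to $-\eps b_{-1}/\nu$ as $t\to0$, so $b_{-1}=0$. Its slope at $0$ is then $\eps b_1/\nu-b_0$. Hence $b_0=\eps h$ with $0\le h\le b_1/\nu$.

The pairings with $(E_+,O_-)$ and $(E_+,O_+)$ vanish at $t=\eps$ and $t=1$, respectively. These zeros must be multiple, which gives
\[
 \mu\nu(1-\eps)(h-b_2+\eps b_4)+(1-\eps\kappa)(b_1-\eps b_3)=0,\qquad \mu(b_0-b_2+b_4)=b_1-b_3 .
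\]
The pairing with $(E_-,O_+)$ is $t(1-\eps t)[(1-t)O_b-E_b]$. Its nonnegativity forces the bracket to equal $(1-\eps t)(b_1-b_0+ct)$ with $c\ge0$. Comparing coefficients,
\[
 c=b_2-b_1-b_3+\eps(b_1-b_0),\qquad b_4-b_3=\eps c .
\]
Along a subsequence $b$ and $h$ converge, and the limit satisfies
\[
 b_0=0,\qquad b_2\le\frac{1+\mu}{\mu\nu}\,b_1,\qquad b_4=b_3,\qquad (1+\mu)b_3=b_1+\mu b_2,\qquad b_2\ge b_1+b_3 .
\]
The last two relations give $b_2\ge(2+\mu)b_1$. By~\eqref{eq:munu} this forces $b_1=0$, and then $b=0$, contrary to $\sum b_j=1$.

\emph{Step 3: Shrinking and rescaling.}
Fix a small $\eps$. Take boxes in the interior of $\mathcal Q_\eps$ that have $\xi_4=\xi_5$ and converge to $\mathcal Q_\eps$. They are Hurwitz by Step~1. By compactness, the claim of Step~2 holds for all of them sufficiently close to $\mathcal Q_\eps$. By Lemma~\ref{lem:adm}, an admissible $b$ with $b_5=0$ would be a positive multiple of one excluded by that claim.

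Finally, multiply the odd-indexed intervals by a constant so that $[l_4,u_4]=[l_5,u_5]$. This preserves the ratios and the zeros of $E_a$ and $O_a$. Dividing the odd coefficients of $b$ by the same constant preserves the pairing.
\end{proof}

\subsection{Doubling, Degree Lifting and Proof of Theorem~\ref{thm:negative}}

Let $I_0,\dots,I_5$ be the intervals of $\mathcal J$, so that $I_4=I_5$. For $\eta>0$ let $\bx_\eta$ be the ninth-order box with intervals
\[
 I_0,\ I_1,\ I_2,\ I_3,\ I_4,\ I_5,\ \eta I_3,\ \eta I_2,\ \eta^2I_1,\ \eta^2I_0 .
\]

\begin{proposition}[Order nine]\label{prop:nine}
For all small $\eta$, the box $\bx_\eta$ is Hurwitz and has no admissible numerator.
\end{proposition}

\begin{proof}
Define $a^\sharp$ by $a^\sharp_j=\eta^{\lfloor j/2\rfloor-2}a_{9-j}$. This operation maps $\bx_\eta$ onto itself. With $t'=1/(\eta t)$ we have
\begin{equation}\label{eq:sharp}
 E_{a^\sharp}(t)=\eta^2t^4O_a(t'),\qquad O_{a^\sharp}(t)=\eta^2t^4E_a(t').
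\end{equation}
For small $\eta$, every $a\in\bx_\eta$ is uniformly close to a member of $\mathcal J$. So $E_a$ and $O_a$ have four distinct zeros, in the order $E,O,E,O$, in a fixed compact subinterval of $(0,\infty)$. Applying this to $a^\sharp$ and using~\eqref{eq:sharp} gives four more zeros, of size $1/\eta$ and again in the order $E,O,E,O$. Hence $a$ is Hurwitz stable.

Suppose that $b$ is admissible for $\bx_\eta$. Let $b^\flat$ be $b^\sharp$ with its odd coefficients multiplied by $\eta$. By~\eqref{eq:sharp},
\[
 \pair_{a^\sharp,b^\flat}(t)=\eta^5t^9\,\pair_{a,b}(t'),
\]
so $b^\flat$ is admissible by Lemma~\ref{lem:adm}(i). Now $b^\flat_4=b_5$ and $b^\flat_5=\eta b_4$. Replacing $b$ by $b^\flat$ if necessary, we may therefore assume $0\le b_5\le\sqrt\eta\,b_4$. If this happened for a sequence $\eta\to0$, a normalized subsequence would converge to an admissible numerator of $\mathcal J$ with $b_5=0$. This contradicts Proposition~\ref{prop:seed}.
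\end{proof}

Higher orders are reached by adjoining a small leading term, as in~\cite[Lemma~4.1]{Sharp}.

\begin{lemma}[Degree lifting]\label{lem:lift}
Let $\bx$ be a Hurwitz box of order $n$ with no admissible numerator. Every box of order $n$ close enough to $\bx$ has both properties. So does $\{a+\eta cs^{n+1}:a\in\bx,\ c\in I\}$, for any compact interval $I\subset(0,\infty)$ and all small $\eta>0$.
\end{lemma}

\begin{proof}
In both cases $n$ roots stay uniformly close to those of a member of $\bx$. The additional root in the second case is real, hence negative. If admissible numerators existed along a sequence of these boxes tending to $\bx$, a normalized subsequence would converge to an admissible numerator of $\bx$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
For small $\eta$, perturb $\bx_\eta$ to a box with rational endpoints. The strict ratio bounds of Proposition~\ref{prop:seed} persist. Then lift $n-9$ times with rational data, using intervals $I$ of ratio at most $\delta$. For a monic box, take $I=\{1\}$ in the last step and divide by the leading coefficient. The resulting box has no admissible numerator, and Lemma~\ref{lem:adm}(i) gives the conclusion.
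\end{proof}

\section{All-Order Synthesis Under Moderate Variation}\label{sec:positive}

Let $\bx$ be a Hurwitz box of order $n\ge3$; the orders $1$ and $2$ are treated at the end. We express the hypotheses in terms of zeros (Section~\ref{sub:roots}) and reduce synthesis to a system of equations with side inequalities (Section~\ref{sub:bands}). This system is solvable by continuation as long as no side inequality becomes an equality (Section~\ref{sub:cont}). Local estimates exclude that event (Sections~\ref{sub:local} and~\ref{sub:final}).

\subsection{Root Intervals and Factor Ratios}\label{sub:roots}

As in~\cite{High}, let $a^{(i)}$ be the vertex with $a_j=l_j$ for $j\equiv i,i+1\pmod4$ and $a_j=u_j$ otherwise. Let $[\alpha_j,\beta_j]$ be the range over $\bx$ of the zero $z_j$ in Lemma~\ref{lem:HB}. We set $z_j=\alpha_j=\beta_j=0$ for $j\le0$ and $z_j=\alpha_j=\beta_j=\infty$ for $j\ge n$. The next lemma is familiar from interlacing proofs of Kharitonov's theorem.

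\begin{lemma}[Root intervals]\label{lem:roots}
We have $\beta_j<\alpha_{j+1}$ for $0\le j<n$. Moreover $z_j(a^{(i)})=\beta_j$ if $j\equiv i-1,i\pmod 4$, and $z_j(a^{(i)})=\alpha_j$ otherwise.
\end{lemma}

\begin{proof}
The zeros $z_j$ and $z_{j+1}$ depend on coefficients of opposite parity, so one member of $\bx$ has both $z_j=\beta_j$ and $z_{j+1}=\alpha_{j+1}$. The part that vanishes at $z_j$ has derivative of sign $(-1)^{\lceil j/2\rceil}$ there, and $a_m$ enters it with sign $(-1)^{\lfloor m/2\rfloor}$. Hence $z_j$ increases with $a_m$ for $m\equiv j-1$ and decreases with $a_m$ for $m\equiv j+1\pmod4$.
\end{proof}

For $0\le j\le n$, divide the part of $a$ that contains $a_j$ by $(-t)^{\lfloor j/2\rfloor}$. The result factors as
\begin{equation}\label{eq:factor}
 G_{a,j}(t)\coloneqq\sum_k(-1)^ka_{j+2k}t^k=A_j(a)\prod_{m<j}\Bigl(1-\frac{z_m}{t}\Bigr)\prod_{m>j}\Bigl(1-\frac{t}{z_m}\Bigr),
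\end{equation}
where both products run over $m\not\equiv j\pmod2$. Here $A_0=a_0$, $A_1=a_1$ and $A_{j+1}=A_{j-1}/z_j$. Taking constant terms gives
\begin{equation}\label{eq:const}
 a_j=A_j(a)\sum_{k\ge0}e_k(z_{j-1},z_{j-3},\ldots)\,e_k(1/z_{j+1},1/z_{j+3},\ldots),
\end{equation}
where $e_k$ is the $k$th elementary symmetric function. In place of the endpoint ratios we work with
\[
 C_j\coloneqq A_j(a^{(j)})/A_j(a^{(j+2)}).
\]

\begin{lemma}[Factor ratios]\label{lem:C}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt]
\item $C_{j-1}C_{j+1}=\alpha_j/\beta_j$ for $1\le j<n$.
\item $C_j\le\xi_j$ for $0\le j\le n$.
\item If all interior ratios are at most $\ph$, then $C_j\le\ph\,(1-\ph^2\beta_{j-1}/\alpha_{j+1})$ for $2\le j\le n-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(i) follows from $A_{j+1}=A_{j-1}/z_j$, since $z_j(a^{(j+1)})=\beta_j$ and $z_j(a^{(j-1)})=\alpha_j$.

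For~(ii), fix a circle about the origin in the annulus $\beta_{j-1}<|t|<\alpha_{j+1}$. By~\eqref{eq:factor}, $\log A_j(a)$ is the mean of $\log|G_{a,j}|$ over this circle. In the annulus, $1/G_{a,j}=\sum_k\gamma_kt^k$ is a product of geometric series. Hence all $\gamma_k\ge0$, and $\gamma_0\ge1/A_j\ge1/a_j$ by~\eqref{eq:const}. Differentiating the mean gives
\[
 \frac{\partial\log A_j}{\partial a_{j+2k}}=(-1)^k\gamma_{-k}.
\]
On the segment from $a^{(j)}$ to $a^{(j+2)}$, each $(-1)^ka_{j+2k}$ is nondecreasing. So $\log A_j$ grows by at least $\int da_j/a_j=\log(1/\xi_j)$.

For~(iii), put $x=\beta_{j-1}/\alpha_{j+1}\le\alpha_j/\beta_j\le\ph^2$. At $a^{(j)}$ the sum in~\eqref{eq:const} is at least $1+x$. At $a^{(j+2)}$ we claim that $z_{j-1}+z_{j-3}+\dots\le\ph\beta_{j-1}$. For $j=2$ this reads $\alpha_1=C_0C_2\beta_1\le\ph\beta_1$. For $j\ge3$ the first term is $\alpha_{j-1}\le\ph^2\beta_{j-1}$, and successive nonzero terms satisfy $z_{m-2}/z_m\le\alpha_{m-1}/\beta_{m-1}\le\ph^2$. The claim follows because $\ph^2/(1-\ph^2)=\ph$. In the same way $1/z_{j+1}+1/z_{j+3}+\dots\le\ph/\alpha_{j+1}$. Since $e_k\le e_1^k$, the sum in~\eqref{eq:const} at $a^{(j+2)}$ is at most $1/(1-\ph^2x)$. Therefore
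\[
 C_j\le\frac{\ph}{(1+x)(1-\ph^2x)}\le\ph(1-\ph^2x),
\]
where the last step uses $(1+x)(1-\ph^2x)^2=1+\ph x(\ph^2-x)+\ph^4x^3\ge1$.
\end{proof}

\subsection{Interpolation and Bandwise Positivity}\label{sub:bands}

Fix $r\in\{0,1\}$ and positive \emph{nodes} $y_i\in[\beta_i,\alpha_{i+1}]$ for $r\le i\le n-2$. A \emph{configuration} is a vector $(t_{r+1},\dots,t_{n-2})$ with $y_{i-1}<t_i<y_i$. Its entries will be the zeros of $E_b$ and $O_b$. We set $t_m=0$ for $m\le r$ and $t_m=\infty$ for $m\ge n-1$.

For an eventually zero sequence $x_1\ge x_2\ge\dots\ge0$ and $t>x_1$, put
\[
 \langle x_1,x_2,\ldots\rangle(t)\coloneqq\prod_{k\ge1}(1-x_k/t)^{(-1)^{k-1}}.
\]
Grouping adjacent factors shows that
\begin{equation}\label{eq:alt}
 \langle x_1,x_2,\ldots\rangle(t)\ \text{ is nondecreasing in $t$ and lies in }\ [1-x_1/t,\ 1].
\end{equation}
For $r\le i\le n-2$, and with $z_m=z_m(a^{(i)})$, define
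\[
 \begin{aligned}
 N_i(t)&=\langle t_i,t_{i-1},\ldots\rangle(t), & N_i^*(t)&=\langle 1/t_{i+1},1/t_{i+2},\ldots\rangle(1/t),\\
 D_i(t)&=\langle z_{i-1},z_{i-2},\ldots\rangle(t),\qquad & D_i^*(t)&=\langle 1/z_{i+2},1/z_{i+3},\ldots\rangle(1/t).
 \end{aligned}
\]
The sequence in $D_i$ begins with $\beta_{i-1},\alpha_{i-2}$, and the one in $D_i^*$ begins with $1/\alpha_{i+2},1/\beta_{i+3}$. Put
\[
 L_i=N_i/D_i\ \ (t>t_i),\qquad L_i^*=N_i^*/D_i^*\ \ (0<t<t_{i+1}),\qquad \Gamma_i=L_i(y_i)/L_i^*(y_i).
\]
The first three factors of $L_i$ and of $L_i^*$ are
\[
 \Lambda_i(t)=\frac{1-t_i/t}{(1-t_{i-1}/t)(1-\beta_{i-1}/t)},\qquad
 \Lambda_i^*(t)=\frac{1-t/t_{i+1}}{(1-t/t_{i+2})(1-t/\alpha_{i+2})}.
\]
By~\eqref{eq:alt}, the quotient $L_i/\Lambda_i=N_{i-2}\,\langle z_{i-2},z_{i-3},\ldots\rangle$ is nondecreasing, and
\begin{equation}\label{eq:tail}
 N_{i-2}(t)\,(1-\alpha_{i-2}/t)\le L_i(t)/\Lambda_i(t)\le1 .
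\end{equation}
The starred functions have the corresponding properties in the variable $1/t$.

We call a configuration \emph{regular} if $\Lambda_i(y_i)\le1$ and $\Lambda_i^*(y_i)\le1$ for all $i$. All of these conditions hold automatically except
\begin{equation}\label{eq:regular}
 \Lambda_{j+1}(y_{j+1})\le1,\qquad \Lambda^*_{j-1}(y_{j-1})\le1\qquad(r<j\le n-3).
\end{equation}
A regular configuration is \emph{tight} if equality holds somewhere in~\eqref{eq:regular}. Since $\beta_j\le y_j\le\alpha_{j+1}$, both inequalities with index $j$ are strict if
\begin{equation}\label{eq:strict}
 t_{j+1}>t_j+y_j\qquad\text{and}\qquad 1/t_j>1/t_{j+1}+1/y_j .
\end{equation}

\begin{lemma}[Single crossing]\label{lem:cross}
In a regular configuration, $L_i(t)\ge L_i(y_i)$ for $t\ge y_i$ and $L_i(t)\le L_i(y_i)$ for $t_i<t\le y_i$. The function $L_i^*$ satisfies the opposite inequalities on its domain.
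\end{lemma}

\begin{proof}
Let $c=\Lambda_i(y_i)\in(0,1]$. The function $1-t_iw-c(1-t_{i-1}w)(1-\beta_{i-1}w)$ is concave in $w$, nonnegative at $w=0$, and zero at $w=1/y_i$. It is therefore nonnegative on $[0,1/y_i]$ and nonpositive beyond. This proves the assertion for $\Lambda_i$, and $L_i/\Lambda_i$ is positive and nondecreasing. For $L_i^*$, argue in the same way with $w=t$.
\end{proof}

\begin{proposition}[Bandwise positivity]\label{prop:band}
Suppose that a regular configuration solves
\begin{equation}\label{eq:system}
 t_i=\frac{C_{i+1}\,y_{i-1}y_i}{\alpha_i}\,\Gamma_{i-1}\Gamma_i\qquad(r<i\le n-2).
\end{equation}
Then some real polynomial $b$ of degree $n-1$ satisfies $\pair_{a,b}(t)>0$ for all $a\in\bx$ and $t>0$.
\end{proposition}

\begin{proof}
Take $B_r,B_{r+1}>0$ and put $B_{j+1}=B_{j-1}/t_j$ for $r<j\le n-2$. Define $b=\sum_{j=r}^{n-1}b_js^j$ by~\eqref{eq:factor}, with $B_j,t_m$ in place of $A_j,z_m$. Set
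\[
 g_i=\frac{A_{i+1}(a^{(i)})\,B_{i+1}}{A_i(a^{(i)})\,B_i}\qquad(r\le i\le n-2).
\]
The vertices $a^{(j-1)}$ and $a^{(j)}$ share the part containing $a_j$. Hence $A_i(a^{(i-1)})=A_i(a^{(i)})$ and
\[
 A_{i+1}(a^{(i)})=C_{i+1}A_{i+1}(a^{(i-1)})=C_{i+1}A_{i-1}(a^{(i-1)})/\alpha_i ,
\]
so $g_{i-1}g_i=C_{i+1}/(\alpha_it_i)$. Choose $B_{r+1}/B_r$ so that $g_ry_r\Gamma_r=1$. Then~\eqref{eq:system} gives $g_iy_i\Gamma_i=1$ for all $i$.

For each $i$ we have
\begin{equation}\label{eq:split}
 \pair_{a,b}(t)=t^iG_{a,i}(t)G_{b,i}(t)+t^{i+1}G_{a,i+1}(t)G_{b,i+1}(t).
\end{equation}
At $t=t_i$, with $r<i\le n-2$, the second term vanishes. The first is positive because $\beta_{i-1}<t_i<\alpha_{i+1}$.

On the band $t_i<t<t_{i+1}$, both $G_{b,i}$ and $G_{b,i+1}$ are positive, so $a^{(i)}$ minimizes~\eqref{eq:split} over $\bx$. Substituting~\eqref{eq:factor} shows that $\pair_{a^{(i)},b}(t)$ is a positive multiple of
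\[
 1-\frac{t}{\alpha_{i+1}}+\frac{t-\beta_i}{y_i}\,R(t),\qquad R(t)=\frac{L_i(t)}{\Gamma_iL_i^*(t)}>0 .
\]
This is clearly positive for $\beta_i<t<y_i$. By Lemma~\ref{lem:cross}, $R\le1$ for $t\le\beta_i$ and $R\ge1$ for $t\ge y_i$. In these two ranges the expression is at least $(1-\beta_i/y_i)+t(1/y_i-1/\alpha_{i+1})$, which is positive because $\beta_i<\alpha_{i+1}$.
\end{proof}

\subsection{Existence by Continuation}\label{sub:cont}

The system~\eqref{eq:system} and the notion of regularity involve only the numbers $\alpha_m,\beta_m,y_m,C_m$. For $0<\theta\le1$, we deform these numbers to
\[
 \theta^{2-2m}\alpha_m,\qquad\theta^{-2m}\beta_m,\qquad\theta^{-2m}y_m,\qquad\theta C_m .
\]
The deformed data need not come from a box. They retain the inequalities $\alpha_m\le\beta_m<\alpha_{m+1}$, the ratios $\beta_m:y_m:\alpha_{m+1}$, and the conclusions of Lemma~\ref{lem:C} with the original $\xi_j$. No other properties of the data are used in the estimates below.

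\begin{proposition}[Continuation]\label{prop:cont}
If~\eqref{eq:system} has no tight solution for any $\theta\in(0,1]$, then it has a regular solution for $\theta=1$.
\end{proposition}

\begin{proof}
We show that the set of $\theta$ admitting a regular solution is nonempty, open and closed in $(0,1]$.

\emph{Step 1: Small $\theta$.}
For the deformed data, $c_i=C_{i+1}y_{i-1}y_i/\alpha_i$ satisfies $c_i/y_i\le\theta$ and $y_{i-1}/c_i=C_{i-1}\beta_i/y_i\le\theta$. Also $\alpha_m/\beta_m\le\theta^2$ for interior $m$. Hence every $\Gamma_i$ tends to $1$ as $\theta\to0$, uniformly on the product of the intervals $c_i/2\le t_i\le2c_i$. For small $\theta$, Brouwer's theorem gives a solution in this product, and that solution satisfies~\eqref{eq:strict}.

\emph{Step 2: Openness.}
Direct differentiation gives
\[
 \frac{\partial}{\partial t_m}\log\frac{\Gamma_{i-1}\Gamma_i}{t_i}=(-1)^{i-m}\Bigl(\frac1{t_m-y_i}-\frac1{t_m-y_{i-1}}\Bigr).
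\]
Let $(v_m)$ be in the kernel of this Jacobian. Then $\sum_m(-1)^mv_m/(t_m-y)$ is a rational function of $y$, of degree at most $n-2-r$, that takes the same value at all $n-1-r$ nodes. It is constant, so $v=0$. The implicit function theorem continues the solution to nearby $\theta$. It stays regular because it is not tight.

\emph{Step 3: Closedness.}
Take regular solutions for a sequence $\theta_k\to\theta>0$, and pass to a convergent subsequence. The first inequality in~\eqref{eq:regular} is equivalent to $t_{j+1}-t_j\ge\beta_j(1-t_j/y_{j+1})$, so the limits of the $t_j$ are distinct. Consequently $\Gamma_i$ tends to $0$ or $\infty$ if one of these limits equals $y_i$, and to a finite positive number otherwise. By~\eqref{eq:system}, each $\Gamma_{i-1}\Gamma_i$ has a finite positive limit. So if one node coincided with a limit, all $n-1-r$ nodes would. But there are only $n-2-r$ limits. Hence the limit is a configuration, and it is a regular solution.
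\end{proof}

\subsection{Local Estimates}\label{sub:local}

Fix $\theta$, a regular solution of~\eqref{eq:system}, and an index $j$ with $r<j\le n-3$. To lighten the notation, we \emph{shift all subscripts so that $j$ is written as $2$}, and we rescale $t$ so that $y_2=1$. A shifted subscript is called interior if the true index is interior. Put
\[
 p=y_1,\quad q=\frac1{y_3},\quad U=t_2,\quad V=\frac1{t_3},\quad d_i=\frac{\beta_i}{y_i},\quad d_i^*=\frac{y_i}{\alpha_{i+1}},\quad \lambda=\Lambda_3(y_3),\quad\lambda^*=\Lambda_1^*(y_1).
\]
Then $0<p<U<1$ and $0<q<V<1$, and
\begin{equation}\label{eq:lambda}
 V\lambda=\frac{V-q}{(1-qU)(1-qd_2)},\qquad U\lambda^*=\frac{U-p}{(1-pV)(1-pd_2^*)}.
\end{equation}
By Lemma~\ref{lem:C}(i), the equations for $t_2$ and $t_3$ read
\begin{equation}\label{eq:two}
 U=C_3d_1^*\,\Gamma_1\Gamma_2,\qquad V=\frac{C_2d_3}{\Gamma_2\Gamma_3}.
\end{equation}
This setting has a \emph{reflection} symmetry $t\mapsto1/t$. It replaces $\alpha_m,\beta_m,t_m,C_m,y_i$ by $1/\beta_{5-m}$, $1/\alpha_{5-m}$, $1/t_{5-m}$, $C_{5-m}$, $1/y_{4-i}$. It exchanges $L_i$ with $L^*_{4-i}$, $p$ with $q$, $U$ with $V$, and $\lambda$ with $\lambda^*$.

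The next lemma eliminates all unknowns other than $U$ and $V$.

\begin{lemma}[Two local inequalities]\label{lem:local}
Define $S$ and $T$ by
\[
 1/S=(1-q\beta_0)(1-q\alpha_1)(1-p/\alpha_5)(1-p/\beta_4),\qquad 1/T=(1-\alpha_0)(1-q\alpha_1)(1-1/\alpha_5).
\]
Then
\begin{equation}\label{eq:PQ}
 UV\lambda\lambda^*\le C_2C_3\,d_1^*S,\qquad V\lambda\,\frac{1-U}{1-V}\le C_2T\,\frac{1-\beta_1}{1-q}.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:two},
\begin{equation}\label{eq:UV}
 UV=C_2C_3\,d_1^*d_3\,\frac{L_1(y_1)}{L_3(y_3)}\cdot\frac{L_3^*(y_3)}{L_1^*(y_1)} .
\end{equation}
Lemma~\ref{lem:cross}, \eqref{eq:alt} and~\eqref{eq:tail} give
\begin{equation}\label{eq:L13}
 L_1(y_1)\le L_1(y_3)\le\frac{N_1(y_3)}{1-q\beta_0},\qquad L_3(y_3)\ge\lambda N_1(y_3)(1-q\alpha_1).
\end{equation}
These bounds and their reflections, together with $d_3\le1$, prove the first inequality.

Since $N_i^*N_{i+1}^*=1-t/t_{i+1}$, Lemma~\ref{lem:cross} and~\eqref{eq:alt} also give, for any two consecutive nodes,
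\begin{equation}\label{eq:adjacent}
 L_i^*(y_i)L_{i+1}^*(y_{i+1})\le L_i^*(y_i)L_{i+1}^*(y_i)\le\frac{1-y_i/t_{i+1}}{(1-y_i/\alpha_{i+2})(1-y_i/\alpha_{i+3})}.
\end{equation}
For $i=2$ the right side is at most $(1-V)/[(1-q)(1-1/\alpha_5)]$. Next, $N_2(1)=(1-U)/N_1(1)$, $N_1(1)\le N_1(y_3)$ and $D_2(1)\le(1-\beta_1)/(1-\alpha_0)$. With~\eqref{eq:L13} this yields
\[
 L_2(1)L_3(y_3)\ge\lambda(1-U)\,\frac{(1-\alpha_0)(1-q\alpha_1)}{1-\beta_1}.
\]
Inserting both bounds in the formula for $V$ in~\eqref{eq:two} proves the second inequality.
\end{proof}

Under hypotheses~(a) and~(b) we take $r=1$ and the \emph{balanced nodes} $y_i=\sqrt{\beta_i\alpha_{i+1}}$. Then $d_i^*=d_i$, the subscripts $1,\dots,4$ are interior, and
\begin{equation}\label{eq:pq}
 p=d_1d_2C_1C_3,\qquad q=d_2d_3C_2C_4,\qquad\beta_1=pd_1 .
\end{equation}
Both hypotheses are invariant under reflection. To exclude tight solutions it is therefore enough to exclude $\lambda=1$.

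\begin{lemma}[Consequence of tightness]\label{lem:Phi}
Suppose that the nodes are balanced and $\lambda=1$. If $H\ge C_2T$ and $K\ge C_2C_3S$, then
\begin{equation}\label{eq:Phi}
 1\le\Phi\coloneqq\frac{Hpd_2(1-pd_1)}{1-p}+Kd_1(1-pd_2)\Bigl[1+Hd_2(1-pd_1)+\frac{d_2(1-q)}{1-p}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
The equation $\lambda=1$ says that $t_3=U+d_2-qUd_2$. Hence
\[
 t_3-1=Ud_2(1-q)-(1-d_2)(1-U)\le Ud_2(1-q).
\]
Put $w=(1-U)/U$. Since $V/(1-V)=1/(t_3-1)$, the second inequality in~\eqref{eq:PQ} gives $w\le Hd_2(1-pd_1)$. By~\eqref{eq:lambda}, the first gives
\[
 U-p\le Kd_1(1-pd_2)(t_3-p)\le Kd_1(1-pd_2)\bigl[1-p+Ud_2(1-q)\bigr].
\]
Dividing by $U(1-p)$, we obtain
\[
 1-\frac{pw}{1-p}\le Kd_1(1-pd_2)\Bigl[1+w+\frac{d_2(1-q)}{1-p}\Bigr].
\]
Now insert the bound on $w$.
\end{proof}

\subsection{Exclusion of Tight Solutions and Proof of Theorem~\ref{thm:positive}}\label{sub:final}

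We keep the shifted notation. Recall that $\alpha_0=\beta_0=0$ unless the subscript $0$ is interior, and that $1/\alpha_5=0$ unless the subscript $5$ is interior.

\begin{lemma}[Ratios at most $\ph$]\label{lem:a}
Under hypothesis~(a), with balanced nodes, there is no tight solution.
\end{lemma}

\begin{proof}
Suppose $\lambda=1$. We use $\ph+\ph^2=1$ throughout. By~\eqref{eq:pq}, $p,q\le\ph^2d_2$.

If the subscript $0$ is interior, then $\beta_0<\alpha_1=C_0C_2\beta_1\le\ph^2\beta_1$ and $\alpha_0\le C_1\beta_0$. So in all cases $\beta_0+\alpha_1\le\beta_1$ and $\alpha_0\le\ph^3p$. Likewise $1/\alpha_5\le\ph^2q$. Since $1/\alpha_3=d_2$, Lemma~\ref{lem:C}(iii) gives
\[
 C_2\le\ph(1-\ph^2d_2\beta_1)\le\ph(1-q\beta_1)\le\ph(1-q\beta_0)(1-q\alpha_1).
\]
By reflection, $C_3\le\ph(1-p/\alpha_5)(1-p/\beta_4)$. In Lemma~\ref{lem:Phi} we may therefore take
\[
 K=\ph^2,\qquad H=\frac{\ph}{1-\sigma},\qquad\text{where }\ \sigma=\ph^3p+\ph^2q\le\ph^3 .
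\]
In particular $\ph\le H<0.81$.

Now regard $d_1,d_2\in[0,1]$ as free variables in~\eqref{eq:Phi}, with $p,q,H$ fixed. Since $p\le\ph^2<1/2$,
\[
 \frac{\partial\Phi}{\partial d_1}\ge-\frac{Hp^2}{1-p}+\ph^2(1-p)\ge\ph^3(1-H)>0 .
\]
At $d_1=1$,
\[
 \frac{\partial\Phi}{\partial d_2}=(H-\ph^2)p+\ph^2(1-2pd_2)\Bigl[H(1-p)+\frac{1-q}{1-p}\Bigr]>0 .
\]
So $\Phi$ is at most its value at $d_1=d_2=1$. Using $H-\ph=H\sigma$, we can write this value as
\[
 Hp+\ph^2\bigl[2-p-q+H(1-p)^2\bigr]=1+H\sigma\bigl[p+\ph^2(1-p)^2\bigr]-\ph^2q-\ph^3p(1-p).
\]
Here $p+\ph^2(1-p)^2\le\ph^2+\ph^4<0.53$, so the second term on the right is less than $\sigma/2$. The two subtracted terms add up to more than $\sigma/2$. Thus $\Phi<1$, contradicting~\eqref{eq:Phi}.
\end{proof}

\begin{lemma}[Adjacent products at most $1/4$]\label{lem:b}
Under hypothesis~(b), with balanced nodes, there is no tight solution.
\end{lemma}

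\begin{proof}
Suppose $\lambda=1$. All $C_m$ are at most $1$. For adjacent interior subscripts we have $C_mC_{m+1}\le1/4$, and hence $C_m+C_{m+1}\le5/4$. Lemma~\ref{lem:C}(i) and~\eqref{eq:pq} give
\[
 pq\le1/16,\qquad\beta_0\le\alpha_1\le C_2p,\qquad1/\alpha_5\le1/\beta_4\le C_3q .
\]
If $0$ is interior, then $\alpha_0\le C_1\alpha_1\le C_1\cdot C_0C_1C_2C_3\le C_1/16$. If $5$ is interior, then $1/\alpha_5\le C_2C_3C_4C_5\le1/16$. Consequently
\[
 \frac1S\ge1-\frac{2(C_2+C_3)}{16}\ge\frac{27}{32},\qquad\frac1T\ge1-\frac{C_1+C_2+1}{16}\ge\frac{27}{32}.
\]
We may take $K=8/27$ and $H=4C_2K$.

Put $k=C_1C_3$ and $h=d_1d_2$, so that $p=hk$ and $Hk\le K$. The quotients $(1-pd_1)/(1-p)$ and $(1-pd_2)/(1-p)$ are each at least $1$. Their sum is at most $2+k$, because
\[
 h(2-d_1-d_2)\le d_2(1-d_1)+(1-d_2)=1-h\le1-p .
\]
Also $pd_2\ge kh^2$. Therefore
\[
 \Phi\le K\bigl[h(4C_2k+1+k)+(1-kh^2)(1+H)\bigr].
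\]
The right side is nondecreasing in $h\in[0,1]$, since $2k(1+H)\le4C_2k+1+k$. Setting $h=1$ gives
\[
 \Phi\le\frac8{27}\Bigl[2+\frac{32}{27}C_2+\frac{76}{27}C_2k\Bigr],\qquad\text{where }\ C_2k\le\min\Bigl\{C_2,\frac1{16C_2}\Bigr\}.
\]
For $C_2\le1/4$ the bracket is at most $3$. For $1/4\le C_2\le1$ its upper bound is convex in $C_2$, with endpoint values $3$ and $121/36$. Thus $\Phi\le242/243$, contradicting~\eqref{eq:Phi}.
\end{proof}

Hypothesis~(c) requires different nodes, and we also use the equation for $t_1$.

\begin{lemma}[No three consecutive narrow intervals]\label{lem:c}
For each $\rho\in(0,\rho_1)$ there is $\delta=\delta(\rho)>0$ with the following property. Assume hypothesis~(c) and take $y_i=\alpha_{i+1}$. Take $r=0$ if the coefficient of $s$ has endpoint ratio at most $\delta$, and $r=1$ otherwise. Then there is no tight solution.
\end{lemma}

\begin{proof}
By~\eqref{eq:strict} it suffices to show, for each $j$, that
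\begin{equation}\label{eq:goal}
 \max\{U,V\}+UV<1 .
\end{equation}
All implied constants below are absolute. We have $p\le C_1C_3\le C_3<0.81$ and $q\le C_2C_4\le C_2<0.81$. Every quantity subtracted from $1$ in $1/S$ and $1/T$ is at most $\max\{p,q\}$. So~\eqref{eq:lambda}, \eqref{eq:PQ} and reflection give, with a factor $M=1+O(p+q)$,
\begin{equation}\label{eq:three}
 (U-p)(V-q)\le MC_2C_3,\qquad (V-q)\frac{1-U}{1-V}\le MC_2,\qquad (U-p)\frac{1-V}{1-U}\le MC_3 .
\end{equation}
It follows that $U=O(C_3)$: use the third inequality if $V\le0.9$, and the first otherwise. Similarly $V=O(C_2)$. These two bounds hold for every $j$.

\emph{Case 1: $\xi_2\le\delta$ or $\xi_3\le\delta$.}
By the symmetry of~\eqref{eq:three}, assume $\xi_2\le\delta$. Then $V=O(\delta)$. The third inequality gives $U-p=O(1-U)$, so $1-U$ is bounded below by an absolute positive constant. Hence~\eqref{eq:goal} holds for small $\delta$.

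\emph{Case 2: $\xi_2,\xi_3>\delta$.}
By hypothesis~(c) and the choice of $r$, the true index $j$ is not $r+1$. So the node $y_0$ exists and the subscripts $1,\dots,4$ are interior. Hypothesis~(c) now gives $C_1,C_4\le\delta$, and therefore $y_0,p,q\le\delta$. Moreover $t_0/y_0=O(\delta)$: either $t_0=0$, or this is the bound $U=O(C_3)$ for the index $j-2$.

The equation for $t_1$ is $t_1=C_2y_1\Gamma_0\Gamma_1$. Combining it with~\eqref{eq:adjacent} for $i=0$ and with $L_0(y_0)\ge1-t_0/y_0$, we find
\[
 \frac{t_1-y_0}{y_1-y_0}\ge C_2(1-y_0)(1-t_0/y_0)\,L_1(y_1).
\]
On the other hand, $L_1\le\Lambda_1$ and $\beta_0\le y_0$ give
\[
 \frac{y_1-t_1}{y_1-y_0}\ge(1-t_0/y_1)\,L_1(y_1).
\]
Adding these inequalities yields $L_1(y_1)\le1/(1+C_2)+O(\delta)$.

We insert this bound in~\eqref{eq:UV}. By~\eqref{eq:tail} and its reflection, $L_3^*(y_3)\le1$, $L_3(y_3)\ge(1-\delta)^2\lambda$ and $L_1^*(y_1)\ge(1-\delta)^2\lambda^*$. By~\eqref{eq:lambda}, $UV\lambda\lambda^*\ge(U-p)(V-q)\ge UV-2\delta$. Hence
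\[
 UV\le\frac{C_2C_3}{1+C_2}+O(\delta)\le\frac{\rho^2}{1+\rho}+O(\delta).
\]
The last two inequalities in~\eqref{eq:three} give $\max\{U,V\}\le(\rho+UV)/(1+\rho)+O(\delta)$. Therefore
\[
 \max\{U,V\}+UV\le\frac1{1+\rho}\Bigl[\rho+\frac{\rho^2(2+\rho)}{1+\rho}\Bigr]+O(\delta).
\]
Since $\rho<\rho_1$, the main term is less than $1$. So~\eqref{eq:goal} holds once $\delta$ is small in terms of $\rho$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
For $n\ge3$, Lemmas~\ref{lem:a}--\ref{lem:c} and Proposition~\ref{prop:cont} provide a regular solution of~\eqref{eq:system} for $\theta=1$. Proposition~\ref{prop:band} then gives a polynomial $b$ of degree $n-1$ with $\pair_{a,b}>0$ on $(0,\infty)$ for all $a\in\bx$. For $n\le2$ the choice $b=s$ has the same positivity, since its pairing is $a_1t$.

The pairing of $a$ with $1+s^n$ has constant term $a_0$ and leading term $a_nt^n$. It is thus positive for all $a\in\bx$ and all $t\ge0$ outside a fixed compact subinterval of $(0,\infty)$. On that subinterval, $\pair_{a,b}$ is bounded below by a positive constant, uniformly in $a$. For small $\eps>0$, the polynomial $b+\eps(1+s^n)$ therefore has exact degree $n$ and satisfies~\eqref{eq:target}.
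\end{proof}

Corollary~\ref{cor:threshold} follows from Theorem~\ref{thm:positive}(a) and from Theorem~\ref{thm:negative} with $\mu=\nu=\delta>\rho_1$.

\section{Conclusion}\label{sec:conclusion}

The endpoint-ratio threshold for equal-degree SPR synthesis of Hurwitz boxes, taken over all orders, satisfies
\[
 \frac{\sqrt5-1}{2}\le\rho_*\le2\cos\frac\pi7-1 .
\]
We have not closed the remaining gap. By Theorem~\ref{thm:positive}(c), a counterexample with interior ratios at most $\rho<\rho_1$ would need three consecutive interior ratios above $\delta(\rho)$, unlike the boxes of Section~\ref{sec:negative}. It is open whether such a counterexample exists for some $\rho<\rho_1$, or whether $\rho_*=\rho_1$. The best constant in the condition on adjacent products is also unknown; it lies between $1/4$ and $(\sqrt5-1)/2$.

\end{document}
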